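# Sharp global error bounds for VTCP with power tensors of different orders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the vertical tensor complementarity problem (VTCP) for two tensors of even orders $m_1<m_2$ that act as $J_1\mathbf u^{[m_1-1]}$ and $J_2\mathbf u^{[m_2-1]}$. For equal orders, the row $W$-property of $(J_1,J_2)$ is known to give a linear global error bound. We determine what replaces this bound for different orders. A Hölder error bound that is locally uniform in the constant vectors exists exactly when the minors of $J_1$ and $J_2$ satisfy a sign condition. Under this condition, we prove an explicit global bound that does not involve the unknown solution. Its exponent, relative to the residual formed from componentwise roots, is $\big(\frac{m_1-1}{m_2-1}\big)^{\delta}$, where the integer $\delta$ depends only on which minors vanish. For every such pair of tensors, there are constant vectors for which the exponent is optimal. In dimension $n$, the possible values of $\delta$ are exactly $0,1,\dots,\lfloor n/2\rfloor$.

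**Keywords:** global error bound; vertical tensor complementarity problem; VSPL-tensor; Hölder exponent; matroid intersection

**Mathematics Subject Classification:** 90C33, 90C31, 05B35

## 1. Introduction

Let $\overline{\mathcal H}=\{\mathcal H_1,\mathcal H_2\}$ consist of real $n$-dimensional tensors of orders $m_1$ and $m_2$, and let $\overline{\mathbf b}=\{\mathbf b_1,\mathbf b_2\}$ consist of vectors in $\mathbb R^n$. The vertical tensor complementarity problem VTCP$(\overline{\mathcal H},\overline{\mathbf b})$ asks for $\mathbf u\in\mathbb R^n$ with

$$\Phi(\mathbf u):=\min\{\mathcal H_1\mathbf u^{m_1-1}+\mathbf b_1,\ \mathcal H_2\mathbf u^{m_2-1}+\mathbf b_2\}=\mathbf 0,\tag{1}$$

where the minimum is componentwise [1]. It includes the tensor complementarity problem and the vertical linear complementarity problem [2].

For linear problems, global error bounds were obtained by Mathias and Pang [3] and Chen and Xiang [4] for $P$-matrices, and by Zhang, Chen and Xiu [5] under the row $W$-property. Tensor versions appear in [6, 7]. For general polynomial data, Li, Mordukhovich and Pham [8] and Pham and Nguyen [9] proved Hölder estimates whose exponents depend only on the dimension and the degree. The paper [9] also gives a linear bound for generic polynomial data. These results do not identify the best exponent for a given pair of tensors.

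Building on the power Lipschitz tensors of Dai and Wu [10], Shen, He and Liu [11] considered pairs with

$$\mathcal H_1\mathbf u^{m_1-1}=J_1\mathbf u^{[m_1-1]},\qquad \mathcal H_2\mathbf u^{m_2-1}=J_2\mathbf u^{[m_2-1]},\tag{2}$$

where $J_1,J_2$ are matrices and brackets denote componentwise powers. We call these *power pairs*. In [11], a power pair is called a VSPL-tensor when $(J_1,J_2)$ has the row $W$-property.

For equal even orders, the problem is linear in $\mathbf u^{[m_1-1]}$, and [11, Theorem 4.10] bounds the error on both sides by multiples of a residual. For different orders this substitution is unavailable, and [11, Theorem 4.9] gives only lower bounds. The general upper bound in [11, Theorem 4.5] does not fill the gap, because its denominator is never positive for these pairs when $n\ge2$ (Remark 3.2). We therefore ask:

*What is the upper error bound for a power pair of different even orders, and when is it still linear?*

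We answer this question for every such pair. Let $m_1<m_2$. The row $W$-property no longer ensures existence or uniqueness of a solution, so [11, Theorem 4.8] needs a stronger hypothesis. The right hypothesis is a sign condition on minors, which we call compatibility. To a compatible pair we attach an integer $\delta$, its depth, and prove an explicit global error bound with exponent

$$\theta=\Big(\frac{m_1-1}{m_2-1}\Big)^{\delta}.$$

For each compatible pair, no larger exponent is valid for all $\overline{\mathbf b}$. The bound is linear for almost all compatible pairs. On the other hand, $\delta=\lfloor n/2\rfloor$ already occurs when $J_1=J_2$ is the backward difference matrix.

Determinantal criteria for uniqueness have a long history in nonlinear networks [12] and generalized polynomial systems [13, 14]. For a fixed choice of active rows, compatibility is the sign condition in [14, Corollary 4]. Our contribution is the depth and the exact exponent, which to our knowledge are new. The proofs borrow three classical devices: conformal decomposition [15] as used in proximity theorems [16], the determinant expansion used for weighted least squares in [17], and shortest augmenting paths from matroid intersection [18].

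Section 2 gives the definitions and auxiliary results. Section 3 proves the error bound and the necessity of compatibility. Section 4 proves sharpness and determines the possible depths, and Section 5 concludes.

## 2. Preliminaries

Throughout, $m_1<m_2$ are even and

$$p=m_1-1,\qquad q=m_2-1,\qquad \kappa=q/p>1.$$

All norms are $\infty$-norms. For $R,U\subseteq[n]=\{1,\dots,n\}$, we write $J[R,U]$ for the submatrix with rows $R$ and columns $U$, $R^c$ for the complement of $R$, and $\mathbf 1_R$ for its indicator vector. The empty matrix has determinant $1$. The relation $\mathbf x\preceq\mathbf y$ means that $x_iy_i>0$ whenever $x_i\ne0$.

We use the residual of [11],

$$\underline{\mathbf v}=\underline{\mathbf v}(\mathbf u)=\min\big\{(\mathcal H_1\mathbf u^{p}+\mathbf b_1)^{[1/p]},\ (\mathcal H_2\mathbf u^{q}+\mathbf b_2)^{[1/q]}\big\}.$$

For a solution $\mathbf u_*$ and a trial vector $\mathbf u$, put

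$$\xi=\mathbf u^{[p]}-\mathbf u_*^{[p]},\qquad \eta=\mathbf u^{[q]}-\mathbf u_*^{[q]}.$$

These two vectors have the same signs. Let $\phi(s)=\operatorname{sgn}(s)|s|^\kappa$, applied to vectors componentwise, so that $\mathbf u^{[q]}=\phi(\mathbf u^{[p]})$. For $s,s'\in[-1,1]$,

$$(|s-s'|/2)^\kappa\le|\phi(s)-\phi(s')|\le\kappa|s-s'|.\tag{3}$$

The left inequality holds for all real $s,s'$, and its analogue for the $p$-th power gives $\|\mathbf u-\mathbf u_*\|\le2\|\xi\|^{1/p}$.

### 2.1. Definitions and properties for power pairs

For $|R|=|U|$, set

$$\omega(R,U)=(-1)^{\sum_{i\in R}i+\sum_{j\in U}j}\,\det J_1[R^c,U^c]\,\det J_2[R,U].$$

Let $D=\operatorname{diag}(d)$ with $d\in[0,1]^n$, and let $\Lambda=\operatorname{diag}(\lambda)$ with $\lambda>0$. Multilinearity in the rows and Laplace expansion give

$$\det\big((I-D)J_1+DJ_2\Lambda\big)=\sum_{|R|=|U|}d_R\,\omega(R,U)\,\lambda^U,\tag{4}$$

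where $d_R=\prod_{i\in R}d_i\prod_{i\notin R}(1-d_i)$ and $\lambda^U=\prod_{j\in U}\lambda_j$.

**Definition 2.1.** A power pair is *compatible* if all nonzero numbers $\omega(R,U)$ have the same sign, and for each $R\subseteq[n]$ there is a $U$ with $\omega(R,U)\ne0$.

For a compatible pair, the sum (4) is nonzero and has no cancellation. The row $W$-property is equivalent to the nonsingularity of all matrices $(I-D)J_1+DJ_2$ [5]. Hence every compatible pair is a VSPL-tensor.

**Definition 2.2.** For a compatible pair, call $(R,U)$ *admissible* if $|R|=|U|$, the matrix $J_2[R,U]$ is nonsingular, and $\dim\ker J_1[R^c,U^c]\le1$. The *depth* of the pair is

$$\delta=\max_{(R,U)\text{ admissible}}\ \min\big\{|U\setminus U'|:\ \omega(R,U')\ne0\big\}.$$

Thus $\delta$ counts the column exchanges needed, in the worst admissible case, to make both submatrices nonsingular. It does not depend on the orders. Since ranks are determined by minors, it depends only on which minors of $J_1$ and $J_2$ vanish.

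**Remark 2.1.** Two-sided estimates in terms of $\xi$ and $\eta$ naturally lead to power pairs. Suppose that a pair of tensors satisfies $\|\underline{\mathbf v}\|\le C\max\{\|\xi\|^{1/p},\|\eta\|^{1/q}\}$ for all $\overline{\mathbf b}$, all solutions and all trial vectors. Take any $\mathbf u_*$ with $j$-th entry zero, $\mathbf u=\mathbf u_*+s\mathbf e_j$, $\mathbf b_1=-\mathcal H_1\mathbf u_*^p$, and $\mathbf b_2$ large. Then $\|\mathcal H_1\mathbf u^p-\mathcal H_1\mathbf u_*^p\|\le C^p|s|^p$. So the only monomial of $\mathcal H_1\mathbf u^p$ that can involve $u_j$ is $u_j^p$. The same argument applies to $\mathcal H_2$, and (2) follows.

### 2.2. Auxiliary results

An *elementary vector* of a subspace is a nonzero member whose support is minimal under inclusion.

**Lemma 2.1.** [15] *Every vector $\mathbf w$ of a subspace $L\subseteq\mathbb R^N$ is a sum of at most $\dim L$ elementary vectors $\mathbf g$ of $L$, each satisfying $\mathbf g\preceq\mathbf w$.*

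Let $\chi(J)\ge1$ be the ratio of the largest to the smallest absolute value of a nonzero minor of $J$, the empty minor included.

**Lemma 2.2.** *Let $J\in\mathbb R^{n\times n}$, $\zeta\in\mathbb R^n$, $\mathbf w=(\zeta,J\zeta)$ and $\tau\ge0$. There is an $\mathbf x\in\mathbb R^n$ such that $\mathbf w'=(\mathbf x,J\mathbf x)$ satisfies $\mathbf w'\preceq\mathbf w$ and*

$$\{i:|w_i|>n\chi(J)\tau\}\subseteq\operatorname{supp}\mathbf w'\subseteq\{i:|w_i|>\tau\}.$$

*Proof.* Decompose $\mathbf w$ by Lemma 2.1 in the $n$-dimensional space $\ker[J,\,-I]$. By Cramer's rule, the nonzero entries of an elementary vector are, up to signs and a common factor, minors of $J$. Their absolute values therefore differ by a factor of at most $\chi(J)$.

Let $\mathbf w'$ be the sum of those terms whose nonzero entries all exceed $\tau$ in absolute value. The terms do not cancel, which gives $\mathbf w'\preceq\mathbf w$ and the right inclusion. If $|w_i|>n\chi(J)\tau$, some term has $|g_i|>\chi(J)\tau$. This term is retained, so $w'_i\ne0$. ∎

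**Lemma 2.3.** [19] *The Jacobian determinant of an open polynomial map $\mathbb R^n\to\mathbb R^n$ does not take both positive and negative values.*

## 3. Global error bounds for VTCP

We first show that the depth limits the length of certain chains of vectors. We then show that a large error with a small residual would produce a longer chain.

**Lemma 3.1.** *Let $\overline{\mathcal H}$ be a compatible power pair of depth $\delta$. Suppose that*

$$\mathbf 0\ne\mathbf x^1\preceq\mathbf y^1\preceq\mathbf x^2\preceq\mathbf y^2\preceq\dots\preceq\mathbf x^\ell\preceq\mathbf y^\ell$$

*and that $(J_1\mathbf x^k)_i(J_2\mathbf y^l)_i\le0$ for all $i,k,l$. Then $\ell\le\delta$.*

*Proof.* For small $\varepsilon>0$, put

$$\bar{\mathbf x}=\sum_{k=1}^\ell\varepsilon^{k-1}\mathbf x^k,\qquad \mathbf x=\bar{\mathbf x}+\varepsilon^\ell\mathbf y^\ell,\qquad \mathbf y=\sum_{k=1}^\ell\varepsilon^k\mathbf y^k.$$

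Both $\mathbf x$ and $\mathbf y$ have the signs of $\mathbf y^\ell$. For $i\in\operatorname{supp}\mathbf y^\ell$, consider the first member of the chain that is nonzero at $i$. If it is $\mathbf x^k$, then $x_i$ and $y_i$ have exact orders $\varepsilon^{k-1}$ and $\varepsilon^k$. If it is $\mathbf y^k$, both have exact order $\varepsilon^k$. Taking $\lambda_i=1$ off this support, we obtain

$$\mathbf y=\Lambda\mathbf x,\qquad \varepsilon/C\le\lambda_i\le C,\tag{5}$$

with $C$ independent of $\varepsilon$.

Since $(J_1\bar{\mathbf x})_i(J_2\mathbf y)_i\le0$ for all $i$, there is a $d\in[0,1]^n$ with $(I-D)J_1\bar{\mathbf x}+DJ_2\mathbf y=\mathbf 0$. Hence $K=(I-D)J_1+DJ_2\Lambda$ satisfies

$$K\mathbf x=\varepsilon^\ell(I-D)J_1\mathbf y^\ell.$$

Fix $j\in[n]$. Replace column $j$ of $J_1$ by $J_1\mathbf y^\ell$ and column $j$ of $J_2$ by zero. Let $\omega_j(R,U)$ be the numbers $\omega(R,U)$ of the new pair, which do not depend on $\varepsilon$. Cramer's rule and (4) give

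$$x_j\det K=\varepsilon^\ell\sum_{|R|=|U|}d_R\,\omega_j(R,U)\,\lambda^U.\tag{6}$$

Suppose that $\omega_j(R,U)\ne0$. Then $j\notin U$, the matrix $J_2[R,U]$ is nonsingular, and $J_1[R^c,U^c]$ differs from a nonsingular matrix in at most one column. So $(R,U)$ is admissible, and there is a $U'$ with $\omega(R,U')\ne0$ and $|U\setminus U'|\le\delta$.

By (5), $\lambda^U/\lambda^{U'}=O(\varepsilon^{-\delta})$. Since (4) has no cancellation,

$$d_R\,|\omega(R,U')|\,\lambda^{U'}\le|\det K|.$$

Dividing (6) by $\det K\neq 0$ therefore gives $x_j=O(\varepsilon^{\ell-\delta})$, uniformly in $d$. As $\mathbf x\to\mathbf x^1\ne\mathbf 0$ when $\varepsilon\to0$, we must have $\ell\le\delta$. ∎

**Theorem 3.1.** *Let $\overline{\mathcal H}$ be a compatible power pair of even orders $m_1<m_2$ and depth $\delta$. Put*

$$\theta=(p/q)^\delta,\qquad c=2\big(3n^2\chi(J_1)\chi(J_2)\big)^{q/(q-p)}.$$

*For every $\overline{\mathbf b}$, the VTCP$(\overline{\mathcal H},\overline{\mathbf b})$ has a unique solution $\mathbf u_*$, and every $\mathbf u\in\mathbb R^n$ satisfies*

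$$\|\mathbf u^{[p]}-\mathbf u_*^{[p]}\|\le\max\Big\{c\,\|\underline{\mathbf v}\|^{p\theta}\|\mathbf u\|^{p(1-\theta)},\ c^{1/\theta}\|\underline{\mathbf v}\|^{p}\Big\}.\tag{7}$$

*Consequently,*

$$\|\mathbf u-\mathbf u_*\|\le2\max\Big\{c^{1/p}\|\underline{\mathbf v}\|^{\theta}\|\mathbf u\|^{1-\theta},\ c^{1/(p\theta)}\|\underline{\mathbf v}\|\Big\}.\tag{8}$$

*Proof.* We first prove (7) for an arbitrary solution $\mathbf u_*$. Write $\rho=\|\underline{\mathbf v}\|$ and $M=\max\{\|\mathbf u\|,\|\mathbf u_*\|,\rho\}$. The case $M=0$ is trivial. For $t>0$, the substitution

$$(\mathbf u,\mathbf u_*,\mathbf b_1,\mathbf b_2)\mapsto(t\mathbf u,t\mathbf u_*,t^p\mathbf b_1,t^q\mathbf b_2)$$

multiplies $\rho$ by $t$ and both sides of (7) by $t^p$. We may thus assume that $M=1$.

The vectors $J_1\mathbf u^{[p]}+\mathbf b_1-\underline{\mathbf v}^{[p]}$ and $J_2\mathbf u^{[q]}+\mathbf b_2-\underline{\mathbf v}^{[q]}$ are nonnegative and complementary. Subtracting the complementary pair belonging to $\mathbf u_*$, as in [3, 11], gives

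$$\big(J_1\xi-\underline{\mathbf v}^{[p]}\big)_i\big(J_2\eta-\underline{\mathbf v}^{[q]}\big)_i\le0,\qquad i\in[n].\tag{9}$$

Let $\mathbf x(\tau)$ be the vector of Lemma 2.2 for $(J_1,\xi,\tau)$, and let $\mathbf y(\sigma)$ be the one for $(J_2,\eta,\sigma)$. We claim that

$$(J_1\mathbf x(\tau))_i\,(J_2\mathbf y(\sigma))_i\le0\qquad\text{whenever }\tau\ge\rho^p,\ \sigma\ge\rho^q.\tag{10}$$

Otherwise $(J_1\xi)_i$ and $(J_2\eta)_i$ would have the same sign, with absolute values exceeding $\rho^p$ and $\rho^q$ respectively. This contradicts (9).

Put $N_1=n\chi(J_1)$ and $N_2=n\chi(J_2)$, and define

$$\sigma_0=\rho^q,\qquad \tau_k=2(N_2\sigma_k)^{1/\kappa},\qquad \sigma_{k+1}=\kappa N_1\tau_k.$$

Since $\rho\le1$, induction gives $\tau_k\ge\rho^p$ and $\sigma_k\ge\rho^q$ for all $k$. By (3),

$$|\xi_i|>\tau_k\ \Rightarrow\ |\eta_i|>N_2\sigma_k,\qquad\quad |\eta_i|>\sigma_{k+1}\ \Rightarrow\ |\xi_i|>N_1\tau_k.$$

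As $\xi$ and $\eta$ have the same signs, Lemma 2.2 yields

$$\mathbf x(\tau_\delta)\preceq\mathbf y(\sigma_\delta)\preceq\mathbf x(\tau_{\delta-1})\preceq\dots\preceq\mathbf x(\tau_0)\preceq\mathbf y(\sigma_0).$$

This chain has $\delta+1$ pairs and satisfies (10). Lemma 3.1 forces $\mathbf x(\tau_\delta)=\mathbf 0$, and hence $\|\xi\|\le N_1\tau_\delta$.

Let $\gamma_k=N_1\tau_k$ and $\Gamma=3N_1N_2$. Because $2\kappa^{1/\kappa}<3$, we have $\gamma_0\le\Gamma\rho^p$ and $\gamma_{k+1}\le\Gamma\gamma_k^{1/\kappa}$. Therefore

$$\|\xi\|\le\Gamma^{1+\kappa^{-1}+\dots+\kappa^{-\delta}}\rho^{p\theta}\le\tfrac c2\,\rho^{p\theta}.$$

From $\|\mathbf u_*\|^p\le\|\mathbf u\|^p+\|\xi\|$ we get $1=M^p\le2\max\{\|\mathbf u\|^p,\rho^p,\|\xi\|\}$. It follows that

$$\|\xi\|\le c\,\rho^{p\theta}\max\{\|\mathbf u\|^p,\rho^p,\|\xi\|\}^{1-\theta}.$$

If the maximum is $\|\mathbf u\|^p$, this is the first term in (7). In the other two cases, $\|\xi\|\le c^{1/\theta}\rho^p$. This proves (7), and (8) follows.

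It remains to prove unique solvability. For the map in (1), $\Phi(\mathbf u)=\mathbf w$ holds exactly when $\mathbf u$ solves the problem with constant vectors $\mathbf b_1-\mathbf w$ and $\mathbf b_2-\mathbf w$. Applying (7) to two solutions shows that $\Phi$ is injective. Applying it with trial vector $\mathbf 0$ shows that preimages of bounded sets are bounded. The image of $\Phi$ is thus closed, and it is open by invariance of domain. Hence $\Phi$ is bijective. ∎

**Remark 3.1.** The right sides of (7) and (8) do not involve $\mathbf u_*$, and $c$ does not depend on $\overline{\mathbf b}$. The proof remains valid if $\delta$ is replaced by a larger integer, or $\chi(J_k)$ by an upper bound. For a nonzero integer matrix one may use $\chi(J)\le\|J\|^n$.

Moreover, $\|\underline{\mathbf v}\|\le\max\{\|\Phi(\mathbf u)\|^{1/p},\|\Phi(\mathbf u)\|^{1/q}\}$. On bounded sets, (8) therefore gives the exponent $\theta/q$ for the natural residual used in [9].

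**Remark 3.2.** The bound in [11, Theorem 4.5] divides by a constant $C_2(\overline{\mathcal H})$. By homogeneity, this constant is the infimum over $\mathbf u\ne\mathbf w$ of

$$\frac{\max_i(\mathcal H_1\mathbf u^p-\mathcal H_1\mathbf w^p)_i(\mathcal H_2\mathbf u^q-\mathcal H_2\mathbf w^q)_i}{\|\mathbf u^{\otimes p}-\mathbf w^{\otimes p}\|\,\|\mathbf u^{\otimes q}-\mathbf w^{\otimes q}\|}.$$

For a power pair with $n\ge2$, take $\mathbf w=\mathbf e_1$ and $\mathbf u=\mathbf e_1+s\mathbf e_2$ with $s\to0$. The numerator is $O(s^{p+q})$, the denominator is at least $s^2$, and $p+q\ge4$. So $C_2(\overline{\mathcal H})\le0$, and that bound does not apply.

Compatibility is also necessary, even for a much weaker conclusion. Let $SOL(\overline{\mathbf b})$ denote the solution set, and take the distance to the empty set to be $+\infty$.

**Theorem 3.2.** *For a power pair of even orders $m_1<m_2$, the following are equivalent.*

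(a) *The pair is compatible.*

(b) *For every $\overline{\mathbf b}$, there is at most one solution.*

(c) *For every $B>0$, there are $C,\alpha>0$ such that $\operatorname{dist}(\mathbf u,SOL(\overline{\mathbf b}))\le C\|\underline{\mathbf v}\|^\alpha$ whenever $\|\mathbf u\|,\|\mathbf b_1\|,\|\mathbf b_2\|\le B$.*

*Proof.* By Theorem 3.1, (a) implies (b) and (c).

Each of (b) and (c) implies that $\Phi$ is open for every $\overline{\mathbf b}$. Under (b), the map is injective and invariance of domain applies. Under (c), let $\mathbf w^k\to\Phi(\mathbf u)$. The residual of $\mathbf u$ for the constant vectors $\mathbf b_1-\mathbf w^k$, $\mathbf b_2-\mathbf w^k$ tends to zero. So there are $\mathbf u^k\to\mathbf u$ with $\Phi(\mathbf u^k)=\mathbf w^k$, which proves openness. We now deduce (a) from openness.

For $R\subseteq[n]$, let $\Phi_R$ be the polynomial map that takes the rows in $R$ from $J_2\mathbf u^{[q]}$ and the other rows from $J_1\mathbf u^{[p]}$. Given $\mathbf u^0$, choose $\overline{\mathbf b}$ so that the two arguments of the minimum in (1) equal $\mathbf 1_R$ and $\mathbf 1_{R^c}$ at $\mathbf u^0$. Then $\Phi=\Phi_R-\Phi_R(\mathbf u^0)$ near $\mathbf u^0$. Hence $\Phi_R$ is open. Its Jacobian determinant does not change sign by Lemma 2.3, and it is not identically zero by Sard's theorem.

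For $\mathbf u>0$, this determinant is a positive multiple of $\sum_U\omega(R,U)\lambda^U$, where $\lambda_j=\kappa u_j^{q-p}$. Since $q>p$, the vector $\lambda$ ranges over the whole positive orthant. Letting $\lambda\to\mathbf 1_U$ isolates $\omega(R,U)$. Thus the numbers $\omega(R,\cdot)$ are not all zero, and the nonzero ones have a common sign $s_R$.

Suppose that $s_R\ne s_{R'}$ for some $R'=R\cup\{i\}$. Choose $\mathbf u^0>0$ at which both Jacobian determinants are nonzero. Choose $\overline{\mathbf b}$ so that the two arguments in (1) equal $\mathbf 1_R$ and $\mathbf 1_{(R')^c}$ there. Near $\mathbf u^0$, the equations $\Phi_l=0$ for $l\ne i$ define a smooth curve.

Both functions in row $i$ vanish at $\mathbf u^0$. By cofactor expansion along that row, their derivatives along the curve have opposite signs. So $\Phi_i\le0$ on the curve near $\mathbf u^0$. The image of a small neighborhood of $\mathbf u^0$ then contains $\mathbf 0$ but omits every $\varepsilon\mathbf e_i$ with $\varepsilon>0$, contradicting openness. Hence all $s_R$ agree. ∎

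**Example 3.1.** Let $m_1=2$, $m_2=4$ and $J_1=J_2=J$. Every nonsingular $J$ gives a VSPL-tensor. For

$$J=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \mathbf b_1=(-3,3)^\top,\qquad \mathbf b_2=(-3,6)^\top,$$

both $(1,-1)^\top$ and $(2,1)^\top$ are solutions. For

$$J=\begin{bmatrix}3&-1\\-2&1\end{bmatrix},\qquad \mathbf b_1=\mathbf b_2=(-1,-1)^\top,$$

there is no solution. Indeed, $J\mathbf u+\mathbf b_1\ge\mathbf 0$ implies $u_2>2u_1>0$, and then $3u_1^3-u_2^3<0$. Thus both existence and uniqueness in [11, Theorem 4.8] can fail for different orders.

## 4. Sharpness of the global error bounds

We now show that the exponent $\theta$ is exact for each compatible pair.

**Theorem 4.1.** *Let $\overline{\mathcal H}$ be a compatible power pair of even orders $m_1<m_2$ and depth $\delta$, and let $\theta=(p/q)^\delta$. There are a fixed $\overline{\mathbf b}$ with solution $\mathbf u_*\in\{0,1\}^n$, a constant $c_0>0$, and vectors $\mathbf u(t)\ne\mathbf u_*$ tending to $\mathbf u_*$ as $t\downarrow0$, such that*

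$$\min\big\{\|\mathbf u(t)-\mathbf u_*\|^p,\ \|\mathbf u(t)^{[p]}-\mathbf u_*^{[p]}\|\big\}\ge c_0\|\underline{\mathbf v}(\mathbf u(t))\|^{p\theta}.$$

*In particular, for this $\overline{\mathbf b}$ the exponent $\theta$ in (7) and (8) cannot be increased, even locally and with other constants.*

*Proof.* If $\delta=0$, take $\mathbf b_1=\mathbf b_2=\mathbf u_*=\mathbf 0$ and $\mathbf u(t)=t\mathbf e_1$, and use homogeneity.

Let $\delta\ge1$, and let $(R,U)$ attain the maximum in Definition 2.2. Write $S=R^c$ and $T=U^c$. The kernel of $J_1[S,T]$ has dimension exactly one. Let $\mathbf z\in\mathbb R^T$ span it, with $\|\mathbf z\|=1$, and put $Z=\operatorname{supp}\mathbf z$.

*Step 1: the exchange graph.* Let $\mathbf a_l\in\mathbb R^S$ be column $l$ of $J_1[S,[n]]$. Let $E$ be the set of $i\in U$ for which $\mathbf a_i$ lies outside the span of $\{\mathbf a_j:j\in T\}$. Choose $P\in\mathbb R^{T\times U}$ whose columns indexed by $E$ are zero and which satisfies

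$$\mathbf a_i=-\sum_{j\in T}P_{ji}\mathbf a_j,\qquad i\in U\setminus E.$$

Put $Q=-J_2[R,U]^{-1}J_2[R,T]\in\mathbb R^{U\times T}$. For all $\mathbf x,\mathbf y\in\mathbb R^n$, we then have

$$(J_1\mathbf x)_S=J_1[S,T](\mathbf x_T-P\mathbf x_U)+\sum_{i\in E}x_i\mathbf a_i,\qquad (J_2\mathbf y)_R=J_2[R,U](\mathbf y_U-Q\mathbf y_T).\tag{11}$$

For $j\in T$ and $i\in U$, draw an arc $j\to i$ if $Q_{ij}\ne0$, and an arc $i\to j$ if $P_{ji}\ne0$. Let $h(l)$ be the least number of vertices of $U$ on a directed path from $Z$ to $l$, endpoints included. If there is no such path, put $h(l)=\infty$.

*Step 2: $h(i)\ge\delta$ for all $i\in E$.* We may assume that $E$ can be reached from $Z$. Take a shortest path

$$j_1\to i_1\to j_2\to\dots\to j_k\to i_k,\qquad j_1\in Z,\quad i_k\in E.$$

By minimality, $j_r\notin Z$ for $r>1$ and $i_s\notin E$ for $s<k$. Also, $Q_{i_sj_r}=0$ for $s>r$, and $P_{j_ri_s}=0$ for $r>s+1$. Put

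$$U'=(U\setminus\{i_1,\dots,i_k\})\cup\{j_1,\dots,j_k\}.$$

The matrix $(Q_{i_sj_r})$ is triangular with nonzero diagonal. Hence

$$\det J_2[R,U']=\pm\det J_2[R,U]\,\det(Q_{i_sj_r})\ne0.$$

To see that $J_1[S,(U')^c]$ is also nonsingular, let $\mathbf x$ vanish on $U'$ and satisfy $(J_1\mathbf x)_S=\mathbf 0$. By (11) and the definition of $E$, we have $x_{i_k}=0$ and $\mathbf x_T-P\mathbf x_U=\beta\mathbf z$ for some scalar $\beta$. For $r\ge2$, coordinate $j_r$ of this identity gives

$$\sum_{s=r-1}^{k-1}P_{j_ri_s}x_{i_s}=0.$$

Taking $r=k,k-1,\dots,2$ in turn yields $\mathbf x_U=\mathbf 0$. Coordinate $j_1$ then gives $\beta=0$, so $\mathbf x=\mathbf 0$.

Thus $\omega(R,U')\ne0$, and the choice of $(R,U)$ gives $k=|U\setminus U'|\ge\delta$.

*Step 3: the trial vectors.* Set

$$\mathbf u_*=\mathbf 1_U,\qquad \mathbf b_1=\mathbf 1_R-J_1\mathbf 1_U,\qquad \mathbf b_2=\mathbf 1_S-J_2\mathbf 1_U.$$

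Then $\mathbf u_*$ solves (1). Let $\psi(s)=\phi^{-1}(1+s)-1$, and note that $|\psi(s)|\le|s|$ for $|s|\le1$. Since $\kappa>1$, for small $t>0$ the continuous map

$$\zeta\mapsto t\mathbf z+P\psi(Q\phi(\zeta))$$

sends the ball $\|\zeta\|\le2t$ of $\mathbb R^T$ into itself. By Brouwer's theorem it has a fixed point $\xi_T$. Put

$$\xi_U=\psi(Q\phi(\xi_T)),\qquad \mathbf u(t)=(\mathbf 1_U+\xi)^{[1/p]}.$$

Then $\xi_T=t\mathbf z+P\xi_U$ and $\xi_U=O(t^\kappa)$. The corresponding vector $\eta$ satisfies $\eta_T=\phi(\xi_T)$ and $\eta_U=Q\eta_T$. By (11),

$$(J_1\xi)_S=\sum_{i\in E}\xi_i\mathbf a_i,\qquad (J_2\eta)_R=\mathbf 0.\tag{12}$$

*Step 4: the size of the residual.* Define

$$\mu_k=\max\{|\xi_j|:j\in T,\ h(j)\ge k\},\qquad \nu_k=\max\{|\xi_i|:i\in U,\ h(i)\ge k\},$$

where an empty maximum is zero. Let $k\ge1$. If $i\in U$ has $h(i)\ge k$, then each predecessor $j$ of $i$ has $h(j)\ge k-1$. If $j\in T$ has $h(j)\ge k$, then $z_j=0$ and each predecessor $i$ of $j$ has $h(i)\ge k$. The equations for $\xi$ therefore give

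$$\nu_k\le\|Q\|\,\mu_{k-1}^\kappa,\qquad \mu_k\le\|P\|\,\nu_k.$$

Since $\mu_0\le2t$, we obtain $\nu_k=O(t^{\kappa^k})$. By Step 2 and (12), $(J_1\xi)_S=O(t^{\kappa^\delta})$.

At $\mathbf u(t)$, the two arguments in (1) are $\mathbf 1_R+J_1\xi$ and $\mathbf 1_S+J_2\eta$. For small $t$, the residual thus vanishes on $R$, while $\underline v_i^{\,p}=(J_1\xi)_i$ on $S$. Consequently, $\|\underline{\mathbf v}\|^{p\theta}=O(t)$. Because $\mathbf u_*$ vanishes on $T$, both errors in the statement are at least $\|\xi_T\|\ge t/2$. ∎

**Remark 4.1.** For $\delta\ge1$, the vector $\mathbf u(t)$ is the exact solution after $\mathbf b_1$ is replaced by $\mathbf b_1-\underline{\mathbf v}^{[p]}$. A change of size $O(t^{1/\theta})$ in $\mathbf b_1$ thus moves $\mathbf u_*^{[p]}$ by at least $t/2$. The small exponent reflects the sensitivity of the solution itself.

We can now say exactly when the upper bound for equal orders carries over.

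**Theorem 4.2.** *For a compatible power pair of even orders $m_1<m_2$, the following are equivalent.*

(a) *There is a $C$ such that $\|\mathbf u^{[p]}-\mathbf u_*^{[p]}\|\le C\|\underline{\mathbf v}\|^p$ for all $\overline{\mathbf b}$ and $\mathbf u$.*

(b) *The depth is zero.*

(c) *For all $R,U$ of equal size, $\det J_2[R,U]\ne0$ implies $\det J_1[R^c,U^c]\ne0$.*

*Proof.* Theorems 3.1 and 4.1 show that (a) and (b) are equivalent. Under (c), every admissible $(R,U)$ has $\omega(R,U)\ne0$, so (b) holds.

Suppose that (c) fails at $(R,U)$, and choose $U'$ with $\omega(R,U')\ne0$. By basis exchange, we can pass from $U$ to $U'$ one column at a time while keeping the submatrix of $J_2$ nonsingular. Each exchange changes the nullity of the complementary submatrix of $J_1$ by at most one. This nullity starts positive and ends at zero, so it equals one at some stage. That stage is admissible and has $\omega=0$. Hence $\delta\ge1$. ∎

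**Example 4.1.** Let $J_2=J_1^{-\top}$. Jacobi's identity for complementary minors gives

$$\omega(R,U)=\det J_1\cdot(\det J_2[R,U])^2.$$

The pair is therefore compatible and has depth zero. If all minors of $J_1$ are nonzero, all nearby pairs are compatible as well, so the compatible pairs have nonempty interior. By Theorem 4.2(c), positive depth requires a vanishing minor of $J_1$. Thus Lebesgue-almost every compatible pair $(J_1,J_2)$ has a linear global error bound.

**Theorem 4.3.** *The depths of compatible power pairs in dimension $n$ are exactly $0,1,\dots,\lfloor n/2\rfloor$. The largest is attained by $J_1=J_2=\Delta_n$, where $(\Delta_n\mathbf x)_i=x_i-x_{i-1}$ and $x_0=0$.*

*Proof.* If $|U|=|U'|$, then $U\setminus U'$ and $U'\setminus U$ are disjoint and have equal size. Hence $\delta\le\lfloor n/2\rfloor$. The pair $J_1=J_2=I$ has depth zero, which also settles $n=1$.

Let $n\ge2$ and $J_1=J_2=\Delta_n$. The determinant (4) equals $\prod_i(1-d_i+d_i\lambda_i)$. So $\omega(R,U)$ is $1$ for $U=R$ and $0$ otherwise, and the pair is compatible. With $k=\lfloor n/2\rfloor$, take

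$$R=\{2,4,\dots,2k\},\qquad U=\{1,3,\dots,2k-1\}.$$

Then $\Delta_n[R,U]=-I$. The first row of $\Delta_n[R^c,U^c]$ is zero, and its other rows are independent. Thus $(R,U)$ is admissible and $\delta\ge|U\setminus R|=k$.

Finally, let $1\le k\le n/2$ and $J_1=J_2=\operatorname{diag}(\Delta_{2k},I)$. The numbers $\omega(R,U)$ are as before, and the same $R,U$ give $\delta\ge k$. In every admissible pair, $R$ and $U$ agree on the identity block. Hence $\delta\le k$. ∎

**Example 4.2.** Let $m_1=2$, $m_2=4$, $J_1=J_2=\Delta_4$, and

$$\mathbf b_1=(-1,2,-1,2)^\top,\qquad \mathbf b_2=(0,1,0,1)^\top.$$

Then $\delta=2$, $\theta=1/9$ and $\mathbf u_*=(1,0,1,0)^\top$. For small $\varepsilon>0$, define

$$u_1=1+\varepsilon,\qquad u_2=(u_1^3-1)^{1/3},\qquad u_3=1+u_2,\qquad u_4=(u_3^3-1)^{1/3}.$$

Direct substitution gives $\underline{\mathbf v}=(\varepsilon,0,0,0)^\top$, whereas $\|\mathbf u-\mathbf u_*\|=u_4\sim3^{4/9}\varepsilon^{1/9}$. A residual of $10^{-9}$ thus comes with an error of about $0.163$. With equal even orders, the same matrices give a linear bound.

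## 5. Conclusions

For power pairs of different even orders, compatibility is necessary and sufficient for a Hölder error bound that is locally uniform in the constant vectors. For each compatible pair, the best exponent valid for all constant vectors is $(p/q)^\delta$. Table 1 compares this with the case of equal orders.

**Table 1.** Upper bounds for $\|\mathbf u^{[p]}-\mathbf u_*^{[p]}\|$ in terms of $\|\underline{\mathbf v}\|^p$, for power pairs of even orders.

| Orders | Hypothesis | Exponent | Source |
|---|---|---|---|
| $m_1=m_2$ | row $W$-property | $1$ | [5, 11] |
| $m_1<m_2$ | not compatible | no locally uniform bound | Theorem 3.2 |
| $m_1<m_2$ | compatible, depth $\delta$ | $(p/q)^\delta$, optimal | Theorems 3.1 and 4.1 |

The constant $c$ is explicit but has not been optimized, and particular constant vectors may allow a larger exponent. Compatibility and depth are defined through exponentially many minors, and we do not give an efficient way to test or compute them. Once compatibility is known, the bounds can always be used with $\lfloor n/2\rfloor$ in place of $\delta$.
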